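# The Price of Empty States: Sharp Finite-Rate Corrections to the Transport Cost of Memory Writing

Claude

*Autonomous unpublished manuscript*

## Abstract

How much entropy production does a cap on transition rates add to the cost of writing a memory? For a two-state memory started from reset, Wu recently bounded the addition by a multiple of the inverse cap. We determine its exact order on every finite graph, for any initial law and any strictly positive terminal law at transport distance $0<W<\infty$.

For duration $\tau$, mobility budget $\mathsf B$ and cap $\Lambda$ on each rate, put $L=\Lambda\tau(e^{W/\mathsf B}-1)$. If some state is initially empty, the infimum of entropy production is $W^2/\mathsf B+\Theta(L^{h-1}e^{-\kappa L})$ as $\Lambda\tau\to\infty$. Here $\kappa$ is the least number of edges through which optimal flows enter an empty state, and $h$ counts the rounds of a bootstrap percolation along those flows. Every pair of positive integers $(\kappa,h)$ occurs.

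We also find the exact exponent for classification from reset with a fixed decoder and a nontrivial risk target above the Bayes risk. This requires either a unique transport-optimal decision rule or that every decision lie within one transition of reset. In Wu's binary model we obtain the excess up to constant factors, and its exponent drops when the most confident observations become fully written.

## 1. Introduction

How closely can a memory with bounded transition rates approach the transport bound on entropy production? Moving a probability law through Wasserstein distance $W$ with integrated mobility at most $\mathsf B$ produces entropy at least $W^2/\mathsf B$ [2]. Equality requires the same thermodynamic force $F=W/\mathsf B$ on every edge that carries current. A finite force needs a backward flux, and an empty state cannot supply one at a finite rate. A reset memory has empty states, so a rate cap carries a price.

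Wu [1] introduced a model with a duration $\tau$, a mobility budget and a rate cap $\Lambda$, and bounded this price by $O(1/\Lambda\tau)$ for a two-state memory with write probabilities below one. The accompanying lower bound on the price is zero. This leaves open its true size and its dependence on the architecture of the memory.

We answer both questions for prescribed endpoints. For every finite graph, every initial law with an empty state and every strictly positive terminal law at finite distance, Theorem 1 gives the excess
$$
\Theta\!\left((\Lambda\tau)^{h-1}\exp\left[-\kappa\Lambda\tau(e^F-1)\right]\right)
$$
as $\Lambda\tau\to\infty$. The integers $\kappa$ and $h$ are read off from the edges used by optimal flows. From reset, $\kappa=1$ on every graph. A register of $n$ bits then has $h=1$, whereas a chain of $n$ transitions has $h=n$.

The proof has two parts. The lower bound shows that, up to an error paid for in excess entropy, no edge can deliver probability faster than a fixed multiple of what the receiving state already holds. The construction plants exponentially small seeds and amplifies them at force exactly $F$.

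An accuracy constraint adds a second difficulty, because the cheapest endpoint may require some states to be emptied. Theorem 7 gives the resulting exponent for any finite memory with a fixed decoder, provided the optimal rule is unique or all decisions lie within one transition of reset. Corollary 9 specializes it to the model of [1]. Proposition 10 shows that the polynomial factor can have a power that varies continuously with the budget.

## 2. Related work and attribution

**Transport bounds.** Vu and Saito [2] proved the mobility bound and identified constant force as the way to attain it. Dechant [3] treated an activity budget, and Nagayama, Yoshimura and Ito [4] treated general means of the fluxes. These optimizations do not cap individual rates.

**Writing from reset.** The idea of placing a small probability in an empty state and then continuing at constant force is due to Nagase and Sagawa [5], who apply it to a two-state memory. The closest quantitative result we know is Theorem 5 of Wu [1]. We use Wu's control model, and Lemma 4 adapts the initial ramp of that protocol. Our contributions are the lower bounds, the simultaneous amplification of many states, and the resulting exact orders.

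**Restricted kinetics.** Diana, Bagci and Esposito [6] show that bounded rates limit the accuracy of erasure. Mulder, Ouldridge and ten Wolde [7] compare activity-constrained and time-constrained reset of one bit, and exhibit the exponential decay of constant-force protocols with one rate fixed. Our draining stage is a network version of that decay. Other physical limits on classifiers appear in [8, 9].

**Combinatorial ingredients.** Threshold closure is the bootstrap percolation of Chalupa, Leath and Reich [10]. Polynomial factors caused by chains of equal growth rates are familiar from nonnegative matrices [11] and their controlled versions [12]. Our proofs use none of those results. We use strict complementarity for linear programs [13], in the form stated in Section 4.1.

## 3. Physical and transport problem setup

Let $G$ be a finite graph on a state set $V$. It may be disconnected, as it is when frozen data label separate copies of a memory. An *arc* is an ordered pair of adjacent states. A protocol specifies measurable rates $0\le r_{xy}(t)\le\Lambda$ from $x$ to $y$ on $[0,\tau]$, and the law $p$ follows the master equation.

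When $p_xr_{xy}>p_yr_{yx}$, define the current and force by
$$
j_{xy}=p_xr_{xy}-p_yr_{yx},\qquad f_{xy}=\ln\frac{p_xr_{xy}}{p_yr_{yx}}.
$$
Other arcs have $j_{xy}=0$ and contribute nothing to sums weighted by $j$. The entropy production is $\Sigma=\int\sum jf$. The mobility $\mathcal M$ integrates the logarithmic mean of the two fluxes over time and sums it over edges. Thus $\mathcal M\ge\int\sum j/f$, with equality if edges without current are switched off, as they are in all our constructions. We require $\mathcal M\le\mathsf B$.

A *flow* from $p^0$ to $p^1$ is a nonnegative function $\psi$ on arcs with net inflow $p^1-p^0$. Its size is $\sum\psi_{xy}$, and the least size is the transport distance $W$. For $0<W<\infty$, put
$$
F=\frac W{\mathsf B},\qquad c=\frac1{e^F-1},\qquad L=\frac{\Lambda\tau}{c}.
\tag{1}
$$
From now on time is $s=\Lambda t/c$. The duration becomes $L$ and the cap becomes $c$, while $\Sigma$ and $\mathcal M$ are unchanged. We write $p(s;U)$ for the mass of a set $U$ at time $s$. Asymptotic statements refer to $L\to\infty$. Their constants may depend on the graph, the endpoints or task, and $\mathsf B$, but not on $\Lambda$ or $\tau$.

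With $\rho=1/(e^f-1)$, a current $j$ at force $f$ is realized by the rates
$$
r_{xy}=\frac{j(1+\rho)}{p_x},\qquad r_{yx}=\frac{j\rho}{p_y}.
\tag{2}
$$
Raising the force at fixed current lowers both rates. At force $F$, the cap is equivalent to
$$
j_{xy}\le\min\{p_y,\ e^{-F}p_x\}.
\tag{3}
$$
A *constant-force schedule* is a choice of currents satisfying (3), run at force $F$.

One such schedule will recur. Suppose a bounded flow joins two laws that are bounded away from zero on the states it touches. Running it with constant currents for a sufficiently large constant time satisfies (3). We call this a *linear stage*.

## 4. Exact order for prescribed endpoints

### 4.1 Geometry of optimal flows

Fix laws $p^0,p^1$ with $p^1$ strictly positive and $0<W<\infty$. Let $C_\Lambda$ be the infimum of $\Sigma$ over protocols joining them with $\mathcal M\le\mathsf B$.

A *potential* is a function $\phi$ with $\phi_y-\phi_x\le1$ on all arcs. Arcs with equality are *tight*. Strict complementarity gives an optimal flow $\psi$ and a potential $\phi$ such that
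$$
\langle\phi,p^1-p^0\rangle=W,\qquad \psi_{xy}>0\iff(x,y)\text{ is tight}.
$$
Let $H$ be the set of tight arcs. It is acyclic, and it consists exactly of the arcs used by some optimal flow. Predecessors below are taken in $H$.

Suppose that $Z=\{x:p^0_x=0\}$ is nonempty. Each state in $Z$ has a predecessor. Define
$$
\kappa=\min_{x\in Z}\#\{\text{predecessors of }x\}.
$$
Let $\operatorname{cl}(S)$ be obtained from $S$ by repeatedly adding states that have at least $\kappa+1$ predecessors in the current set. Put
$$
\begin{aligned}
S_0&=\operatorname{cl}(V\setminus Z),\\
S_i&=\operatorname{cl}\bigl(S_{i-1}\cup\{y:\ y\text{ has at least }\kappa\text{ predecessors in }S_{i-1}\}\bigr),
\end{aligned}
\tag{4}
$$
and let $h$ be the least $i$ with $S_i=V$.

A state of $Z$ with exactly $\kappa$ predecessors is outside $S_0$, so $h\ge1$. By induction, a state whose longest incoming path has at most $i$ arcs lies in $S_i$. Hence $h$ is at most the length of the longest path in $H$.

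**Theorem 1 (Exact order of the finite-cap excess).** *Let $p^1$ be strictly positive, $0<W<\infty$, and $Z\ne\emptyset$. Then*
$$
C_\Lambda-\frac{W^2}{\mathsf B}=\Theta\bigl(L^{h-1}e^{-\kappa L}\bigr).
$$
*The lower bound holds for every $L>0$, with the explicit constant in (8).*

The next two subsections prove the theorem.

### 4.2 A lower bound at every cap

Consider a protocol with finite $\Sigma$ and $\mathcal M\le\mathsf B$, and write $X=\Sigma-W^2/\mathsf B$. For any potential $\phi$, define
$$
\xi(s)=\sum_{(x,y)}j_{xy}\left[\frac{(f_{xy}-F)^2}{f_{xy}}+2F(1-\phi_y+\phi_x)\right]\ge0 .
$$
Let $\Delta$ be the least positive value of $1-\phi_y+\phi_x$ on an arc, and put
$$
K_0=\max\left\{(1+c)^2F+1+c,\ \frac1{2F\Delta}\right\}.
$$

**Lemma 2 (The cost of violating (3)).** *One has*
$$
X\ge\int_0^L\xi\,ds+2F\bigl(\langle\phi,p(L)-p(0)\rangle-W\bigr).
\tag{5}
$$
*At almost every time, for every set $A$ of arcs and every $\eta\in(0,1]$,*
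$$
\sum_{(x,y)\in A}j_{xy}\le(1+\eta)\sum_{\substack{(x,y)\in A\\ \text{tight}}}\min\{p_y,e^{-F}p_x\}+\frac{K_0\xi}{\eta}.
\tag{6}
$$

*Proof.* Expanding the square and using the master equation gives
$$
\int\xi\le\Sigma+F^2\mathsf B-2F\langle\phi,p(L)-p(0)\rangle .
$$
Since $F^2\mathsf B=FW=W^2/\mathsf B$, this is (5).

For (6), take an arc with $j>0$ and put $\alpha=(1-\rho/c)_+$. Both $\rho/c$ and $(1+\rho)/(1+c)$ are at least $1-\alpha$. The cap and (2) therefore give
$$
j(1-\alpha)\le\min\{p_y,e^{-F}p_x\}.
$$
The function $\rho(f)$ is convex and decreasing, with derivative $-c(1+c)$ at $F$. Hence $\alpha\le\min\{1,(1+c)(f-F)_+\}$, and
$$
\alpha^2f=\alpha^2F+\alpha^2(f-F)\le K_0(f-F)^2.
$$
Also $(1+\eta)(1-\alpha)\ge1+\eta-2\alpha\ge1-\alpha^2/\eta$. Combining these inequalities,
$$
j\le(1+\eta)\min\{p_y,e^{-F}p_x\}+\frac{K_0}{\eta}\,\frac{j(f-F)^2}{f}.
$$
Use this on tight arcs. On every other arc, $j$ is at most $1/(2F\Delta)$ times its contribution to $\xi$. Summing proves (6). ∎

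The factor $1+\eta$ would spoil the exponent if $\eta$ were constant. The next lemma lets it decay.

**Lemma 3 (A chain of growth inequalities).** *Let $k\ge1$, let $\zeta\ge0$ be integrable, and let $m_1,\dots,m_h\ge0$ be absolutely continuous, with $m_{h+1}=0$. Suppose that almost everywhere, for all $\eta\in(0,1]$ and $1\le i\le h$,*
$$
\dot m_i\le(1+\eta)(km_i-m_{i+1})+\zeta/\eta .
$$
*Then*
$$
\sum_{i=1}^h\frac{s^{i-1}}{(i-1)!}\,m_i(s)\le e^{k(s+2)}\left(m_1(0)+2^{h-1}\int_0^s\zeta\right).
\tag{7}
$$

*Proof.* Call the left side $\Phi$ and take $\eta=e^{-s/2}$. The terms $-m_{i+1}$ cancel the derivatives of the polynomial weights. Since $\sum_{i=0}^{h-1}s^i/i!\le2^{h-1}e^{s/2}$,
$$
\dot\Phi\le k(1+e^{-s/2})\Phi+2^{h-1}e^s\zeta .
$$
The integrating factor from time $t$ to time $s$ is at most $e^{k(s-t+2)}$. As $k\ge1$, integration gives (7). ∎

*Proof of the lower bound in Theorem 1.* Use the potential of Section 4.1, so that (5) reads $X\ge\int\xi$. Put $m_i(s)=p(s;V\setminus S_{i-1})$. Then $m_1(0)=0$ and $m_{h+1}=0$.

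By (4), a state outside $S_{i-1}$ has at most $\kappa$ predecessors in $S_{i-1}$, and a state outside $S_i$ has at most $\kappa-1$ there. Applying (6) to the arcs leaving $S_{i-1}$ gives
$$
\dot m_i\le(1+\eta)(\kappa m_i-m_{i+1})+K_0\xi/\eta .
$$
Keep only the last term of (7) at $s=L$. This yields
$$
X\ge\frac{p^1(V\setminus S_{h-1})}{2^{h-1}(h-1)!\,e^{2\kappa}K_0}\;L^{h-1}e^{-\kappa L}.
\tag{8}
$$
The constant is positive because $S_{h-1}\ne V$. ∎

### 4.3 A matching protocol

**Lemma 4 (Transfer of a small mass).** *Fix $\omega>0$. A mass $\theta$ can be moved from $x$ to a neighbor $y$ in time $t_0=\max\{1,e^F/\omega\}$, provided $x$ retains at least $\omega\theta$. The force is at least $F$, and the entropy production is at most*
$$
\theta F+\theta\,\frac{\ln(1+c)}{c}\le(F+1)\theta .
$$

*Proof.* Use (2) with $j=\theta/t_0$ and $\rho=c\min\{1,p_y/j\}$. The backward rate is $c\min\{1,j/p_y\}\le c$. The forward rate is at most $jce^F/(\omega\theta)\le c$. Since $p_y\ge js$, we have $c\min\{1,s\}\le\rho\le c$. The entropy production is therefore at most
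$$
\theta F+j\int_0^1\left[\ln\left(1+\frac1{cs}\right)-F\right]ds=\theta F+j\,\frac{\ln(1+c)}c .
$$
Finally, $j\le\theta$. ∎

We call this operation a *transfer*. Its duration does not depend on $\theta$.

The definitions of $\kappa$ and $h$ make sense for any acyclic set of arcs in which every empty state has a predecessor. We state the main construction in that generality.

**Lemma 5 (Seeding and amplification).** *Let $H$ be an acyclic set of arcs on $V$. Let $p^0$ have a nonempty zero set $Z$, each state of which has a predecessor. Fix $\varepsilon>0$. For every $T\ge1$ there is a protocol from $p^0$ along $H$ consisting of*

1. *transfers of total mass $O(T^{h-1}e^{-\kappa T})$ and total duration $O(1)$, followed by*
2. *a constant-force schedule of duration $T$.*

*Its total flow has size at most $\varepsilon$. Its terminal law is bounded below by a positive constant independent of $T$.*

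*Proof.* *Step 1: choose suppliers.* Let $\nu(x)$ be the least $i$ with $x\in S_i$. Call $x\in Z$ *slow* if $\nu(x)\ge1$ and $x$ has at least $\kappa$ predecessors in $S_{\nu(x)-1}$. In that case let $P(x)$ consist of $\kappa$ of them. Otherwise call $x$ *fast*. A fast state entered through a closure, so we can let $P(x)$ consist of $\kappa+1$ predecessors in $S_{\nu(x)}$. Put
$$
k(x)=\begin{cases}h-\nu(x),&x\text{ slow},\\ h-\nu(x)-1,&x\text{ fast}.\end{cases}
$$
Then $-1\le k(x)\le h-1$, and slow states have $k(x)\ge0$.

Call $y$ a *child* of $x$ if $x\in P(y)$. Whether $y$ is slow or fast, $k(y)\le h-\nu(x)-1$. Thus for $x\in Z$ and any child $y$,
$$
k(y)\le k(x),\qquad\text{and}\qquad k(y)\le k(x)-1\ \text{ if }x\text{ is slow}.
\tag{9}
$$

*Step 2: prescribe the probabilities.* Define
$$
\chi_{-1}(u)=e^{-u/2},\qquad \chi_k(u)=1+\int_0^u\chi_{k-1}\quad(k\ge0).
$$
Induction gives $\chi_{k-1}\le\chi_k\le3(1+u)^k$ for $k\ge0$ and $u\ge0$. Choose $\lambda>0$ with
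$$
4\lambda\le e^{-F}\min_{w\notin Z}p^0_w,\qquad 2\lambda|V|\le\varepsilon .
$$
List $Z$ in a topological order of $H$, and give its $i$th state $x$ the amplitude $a_x=\lambda^i$. For $0\le s\le T$, set
$$
p_x(s)=a_xe^{-\kappa u}\chi_{k(x)}(u),\qquad u=T-s,\quad x\in Z.
$$
Differentiation shows that $0\le\dot p_x\le(\kappa+\tfrac12)p_x$. Hence $p_x\le p_x(T)=a_x$, and $Z$ holds mass at most $2\lambda$.

The amplitudes of the children of $x\in Z$ sum to at most $2\lambda a_x$. By (9),
$$
\sum_{y\text{ child of }x}p_y\le2\lambda p_x\le\tfrac12p_x .
\tag{10}
$$
If $x$ is slow, the second part of (9) also gives
$$
\sum_{y\text{ child of }x}p_y\le a_xe^{-\kappa u}\chi_{k(x)-1}(u)=\kappa p_x-\dot p_x .
\tag{11}
$$

*Step 3: define the currents.* In reverse topological order, put
$$
j_{wx}=\frac1{|P(x)|}\Bigl(\dot p_x+\sum_{y\text{ child of }x}j_{xy}\Bigr),\qquad w\in P(x).
$$
All other currents vanish. The master equation then holds on $Z$, and it defines $p$ outside $Z$.

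By induction, $0\le j_{wx}\le p_x$. Indeed, the bracket is at most $\kappa p_x$ for slow $x$ by (11), and at most $(\kappa+1)p_x$ for fast $x$ by (10).

It remains to check $j_{wx}\le e^{-F}p_w$. If $w\in Z$, then (10) gives $p_x\le2\lambda p_w\le e^{-F}p_w$. If $w\notin Z$, then $p_w\ge p^0_w-2\lambda\ge2\lambda e^F$, because only states in $Z$ receive mass. Since $p_x\le\lambda$, (3) holds in both cases.

*Step 4: plant the seeds.* The schedule must start from the masses
$$
\theta_x=a_xe^{-\kappa T}\chi_{k(x)}(T)=O(T^{h-1}e^{-\kappa T}).
$$
Select one parent in each $P(x)$. This gives a forest rooted outside $Z$. Let $\Theta_x$ be the sum of $\theta$ over the subtree of $x$. By (10), $\Theta_x\le2\theta_x$.

In topological order, transfer $\Theta_x$ to $x$ from its parent $w$. If $w\in Z$, it retains at least $\theta_w\ge2\theta_x$. If $w\notin Z$, it retains at least $2\lambda$. Both amounts are at least $\Theta_x$, so Lemma 4 applies with $\omega=1$.

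The combined flow is acyclic, so it decomposes into paths of total mass at most $2\lambda$. Its size is therefore at most $2\lambda|V|\le\varepsilon$. Every terminal probability is at least $\lambda^{|Z|}$. ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 5 with $\varepsilon=\min_H\psi$, and let $\psi'$ be the flow it uses. Then $\psi-\psi'$ is a nonnegative flow from the resulting law to $p^1$. Run it as a linear stage.

The total duration is $T+O(1)$. We may therefore take $T=L-O(1)$ and switch off all edges for any remaining time. The total flow is $\psi$ and every force is at least $F$, so $\mathcal M\le W/F=\mathsf B$. Only the transfers use a force above $F$. Hence
$$
\Sigma\le FW+O(L^{h-1}e^{-\kappa L}).\qquad∎
$$

### 4.4 Other endpoints and budgets

If $Z=\emptyset$, a single linear stage gives $C_\Lambda=W^2/\mathsf B$ for all sufficiently large caps.

Positivity of $p^1$ loses no feasible case. With bounded rates, a positive probability decays at most exponentially. A state with $p^1_x=0$ is therefore never occupied and carries no flux. Such states can be deleted, with $W$ computed in the remaining graph. The problem is infeasible if a deleted state has initial mass or if the new distance is infinite.

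**Remark 6 (Activity budget).** Theorem 1 also holds when the mobility budget is replaced by a bound $\mathsf A>W$ on the expected number of jumps. Now put $c=(\mathsf A-W)/(2W)$, $F=\ln(1+1/c)$ and $L=\Lambda\tau/c$. The baseline is Dechant's bound $FW$ [3].

The construction is unchanged, since it makes at most $(1+2c)W=\mathsf A$ jumps on average. For the lower bound, put
$$
b(\rho)=\ln(1+1/\rho)-F+\frac{\rho-c}{c(1+c)}.
$$
The budget and $\int\sum j\ge W$ give $\int\sum j(\rho-c)\le0$. Hence
$$
\Sigma-FW\ge\int\sum j\,[\,b(\rho)+F(1-\phi_y+\phi_x)\,].
$$
We have $b(c)=b'(c)=0$, and $b''$ is positive and decreasing. Thus $b(\rho)\ge\frac12c^2b''(c)(1-\rho/c)_+^2$. This integrand can therefore replace $\xi$ in (6), with a different $K_0$.

## 5. Solvable memory architectures

Suppose each component starts in one reset state and $p^1$ is strictly positive. Optimal flows are exactly those that follow shortest paths from reset. Thus $H$ consists of all arcs that increase the distance from reset. A neighbor of the reset state has one predecessor, so $\kappa=1$. Applying (4) gives the following orders.

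| Memory started from reset | $h$ | Order of the excess |
|---|---|---|
| Two states, or a complete graph | $1$ | $e^{-L}$ |
| $n$ bits with single-bit flips | $1$ | $e^{-L}$ |
| Tree of depth $n$ | $n$ | $L^{n-1}e^{-L}$ |
| Cycle of length $2n\ge4$ | $n-1$ | $L^{n-2}e^{-L}$ |

In the second row, every state at distance at least two has two or more predecessors, so one round fills the register.

Every pair $(\kappa,h)$ occurs for general initial laws. Take $h+1$ layers of $\kappa$ states and join consecutive layers completely. Let $p^0$ be uniform on the first layer and $p^1$ uniform on all states. The symmetric forward flow is optimal and uses every forward arc. Each round of (4) adds exactly one layer.

The comparison with [1] can also be made at a finite cap. Consider a two-state memory with total write probability $q$, and with write probability $k_d\le1/(1+e^F)$ given each observation $d$. For $L\ge1$, transfer the conditional mass $k_de^{1-L}$ in unit time and then let it grow at rate one. The excess is at most $qe^{1-L}\ln(1+c)/c$. This is the bound of [1, Theorem 5] multiplied by $Le^{1-L}$.

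## 6. Writing under an accuracy constraint

### 6.1 The classification model

Let the data take finitely many values $d$ with probabilities $w_d>0$. Let $\ell(d,a)$ be the conditional expected loss of decision $a$. The memory is a finite connected graph with reset state $o$ and a fixed decoder $g$ onto the set of decisions. Each value of $d$ labels a separate copy of this graph, called a *sector*.

Let $C_{T,\Lambda}$ be the infimum of $\Sigma$ over protocols from reset with $\mathcal M\le\mathsf B$ and terminal risk at most $\epsilon$. Throughout this section, assume
$$
\sum_dw_d\min_a\ell(d,a)<\epsilon<\sum_dw_d\,\ell(d,g(o)).
\tag{12}
$$
Thus the target lies above the Bayes risk, and some writing is necessary.

Take the potential $\phi$ to be the distance from $o$, and call its tight arcs *outward*. Let $n_a$ be the least distance of a state decoded as $a$, let $N_a$ be the set of such states at that distance, and put $n=\max_an_a$. The transport cost of the task is
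$$
W=\min_\pi\Bigl\{\sum_{d,a}w_d\,\pi(a\mid d)\,n_a:\ \sum_{d,a}w_d\,\pi(a\mid d)\,\ell(d,a)\le\epsilon\Bigr\}>0,
\tag{13}
$$
where $\pi$ ranges over randomized decision rules. Define $F$ and $L$ from this $W$ by (1).

An *optimal endpoint* is a law with sector masses $w_d$ and risk at most $\epsilon$ that minimizes $\langle\phi,p\rangle$. The minimum is $W$. The minimizers are the laws that realize an optimal rule on the sets $N_a$.

Let $\mathcal A_d$ be the set of decisions used at $d$ by some optimal rule, and put $\mathcal T_d=\bigcup_{a\in\mathcal A_d}N_a$. Form $R_b(d)$ from $\mathcal T_d$ by repeatedly adding states that have at least $b$ outward arcs into the current set. Put $R_\infty(d)=\mathcal T_d$. Let $\beta$ be the largest $b\in\{1,2,\dots,\infty\}$ with the following property:
$$
\text{for all }d\text{ and }a\in\mathcal A_d,\text{ some outward path from }o\text{ to }N_a\text{ lies in }R_b(d).
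\tag{14}
$$
The property holds for $b=1$, and $R_b=R_\infty$ for large $b$, so $\beta$ is well defined. It measures how many exits are available to the states that must be emptied. When $n=1$, it is the least $|\mathcal T_d|$ over sectors with $o\notin\mathcal T_d$, and it is infinite if there are none.

### 6.2 The exact exponent

**Theorem 7 (Finite-cap cost of accuracy).** *Assume (12), and assume that either (13) has a unique minimizer or $n=1$. Put*
$$
L_*=\frac{\beta}{\beta+e^F}\,L,
$$
*with $L_*=L$ when $\beta=\infty$. There is a constant $K$ such that, for all large $L$,*
$$
K^{-1}e^{-L_*}\le C_{T,\Lambda}-\frac{W^2}{\mathsf B}\le KL^{n-1}e^{-L_*}.
$$
*The upper bound needs only (12).*

A state cannot be emptied exactly, so the construction needs a way to restore the accuracy lost to leftover mass.

**Lemma 8 (Restoring the constraints).** *Fix an optimal endpoint $p^*$ and let $\mu\to0$. Suppose a protocol from reset uses only outward arcs, consists of constant-force schedules and transfers of total mass $O(\mu)$, and ends within $O(\mu)$ of $p^*$. With $O(1)$ additional time, it can be modified to have risk at most $\epsilon$, mobility at most $\mathsf B$, and $\Sigma\le W^2/\mathsf B+O(\mu)$.*

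*Proof.* The size of the flow is the terminal value of $\langle\phi,p\rangle$, which is $W+O(\mu)$. Hence $\Sigma\le FW+O(\mu)$ and $\mathcal M\le\mathsf B+O(\mu)$.

The risk of $p^*$ equals $\epsilon$, since otherwise mixing it with the reset law would lower $W$. By (12), some state $x$ with $p^*_x>0$ has larger loss than another state $y$ in its sector. Along a simple path from $x$ to $y$, transfer in turn the masses $\theta,(1-\omega)\theta,(1-\omega)^2\theta,\dots$. For small fixed $\omega$, this lowers the risk by a positive constant times $\theta$. A suitable $\theta=O(\mu)$ therefore restores the risk constraint. By Lemma 4, this adds $O(\mu)$ entropy and mobility, and takes a time depending only on $\omega$ and the path.

Finally, raise the force in the constant-force schedules to $F+K\mu$ while keeping the currents. The rates decrease. These schedules carry flow $W+O(\mu)$, so a large constant $K$ brings the mobility below $\mathsf B$. The entropy increases by $O(\mu)$. ∎

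*Proof of Theorem 7.* *Step 1: two bounds for every feasible protocol.* The terminal law satisfies $\langle\phi,p(L)\rangle\ge W$. Thus (5) gives both $\int\xi\le X$ and $\langle\phi,p(L)\rangle-W\le X/(2F)$.

Write $p(L)$ as a convex combination of vertices of the polytope of feasible endpoints. The nonoptimal vertices have total weight $O(X)$. Hence
$$
p(L)\text{ is within }O(X)\text{ of an optimal endpoint}.
\tag{15}
$$
Let $m(s)$ be the probability that the memory is away from $o$. Apply (6) to the arcs leaving the reset states, and then Lemma 3 with $h=k=1$. This gives
$$
m(s)\le e^2K_0\,Xe^s .
\tag{16}
$$
Since $m(L)\ge W/\max\phi$, the lower bound follows when $\beta=\infty$. Neither (15) nor (16) uses uniqueness.

*Step 2: the lower bound for finite $\beta$.* Choose $d$ and $a$ for which (14) fails at $b=\beta+1$. Let $U$ be the complement of $R_{\beta+1}(d)$ in sector $d$. It is disjoint from $\mathcal T_d$, so (15) gives $p(L;U)=O(X)$.

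Each state in $U$ has at most $\beta$ outward arcs leaving $U$. In the reversed time $u=e^{-F}(L-s)$, inequality (6) gives
$$
\frac{d}{du}\,p(s;U)\le(1+\eta)\beta\,p(s;U)+e^FK_0\xi/\eta .
$$
Lemma 3 yields
$$
p(s;U)=O\bigl(X\exp[\beta e^{-F}(L-s)]\bigr).
\tag{17}
$$
At $s=L_*$, the exponents in (16) and (17) both equal $L_*$.

If $o\in U$, then
$$
w_d\le m(L_*)+p(L_*;U)=O(Xe^{L_*}),
$$
which is the required bound. This case always applies when $n=1$, because the path in (14) then contains only $o$ and at most one state of $\mathcal T_d$.

If $o\notin U$, the optimal rule $\pi^*$ is therefore unique. Let $Q$ consist of the states in sector $d$ that no outward path from $o$ reaches within $R_{\beta+1}(d)$. Then $N_a\subseteq Q$ and $o\notin Q$. Every outward arc entering $Q$ ends in $U$. Using (6) with $\eta=1$, followed by (16) and (17),
$$
p(L;Q)\le m(L_*)+2|V|\int_{L_*}^Lp(s;U)\,ds+K_0X=O(Xe^{L_*}).
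$$
By (15), $p(L;Q)\ge w_d\pi^*(a\mid d)-O(X)$. As $\pi^*(a\mid d)>0$, the lower bound follows.

*Step 3: choose a flow.* Let $V_d$ be the set of states reached from $o$ by outward paths within $R_\beta(d)$. Every state of $V_d\setminus\mathcal T_d$ has at least $\beta$ outward arcs into $V_d$. Consequently every state of $V_d$ has an outward path to $\mathcal T_d$ within $V_d$. Let $H'$ consist of all outward arcs inside the sets $V_d$. Its paths have length at most $n$.

By averaging, choose an optimal rule $\pi^*$ with support $\mathcal A_d$ at every $d$. Spread the mass $w_d\pi^*(a\mid d)$ equally over the paths of $H'$ from $o$ to $N_a$ in sector $d$. Such paths exist by (14). The resulting flow $\psi$ is positive on every arc of $H'$. Its endpoint $p^*$ is optimal, and is positive exactly on the sets $V_d\cap\mathcal T_d$. We now work on the union of the sets $V_d$.

*Step 4: fill, move and drain.* Apply Lemma 5 to $H'$ and the reset law, with duration $T$ and $\varepsilon=\frac12\min_{H'}\psi$. It uses a flow $\psi'$, ends at a law $p'$, and has transfers of total mass $O(T^{n-1}e^{-T})$.

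If $\beta=\infty$, then $p^*$ is positive on every $V_d$. A linear stage finishes the proof as in Theorem 1.

If $\beta<\infty$, some $V_d\setminus\mathcal T_d$ is nonempty, since otherwise (14) would hold at $b=\infty$. Apply Lemma 5 to the reversal of $H'$, with initial law $p^*$, duration $T/\beta$ and the same $\varepsilon$. Every empty state now has at least $\beta$ predecessors. The constant-force schedule therefore starts within $O(T^{n-1}e^{-T})$ of $p^*$. Call its terminal law $p''$. Let $\psi''$ be the total flow of this second application, reoriented outward.

On the reversal of an outward arc $(x,y)$, that schedule has current at most $\min\{p_x,e^{-F}p_y\}$. Play it backward, slowed by the factor $e^F$. Its current on $(x,y)$ is then at most $\min\{e^{-F}p_x,e^{-2F}p_y\}$, so (3) holds.

Now run the filling protocol, then the linear stage with flow $\psi-\psi'-\psi''\ge0$ from $p'$ to $p''$, and then the backward schedule. Apply Lemma 8 with $\mu=T^{n-1}e^{-T}$. The total duration is $T+e^FT/\beta+O(1)$, which allows $T=L_*-O(1)$. ∎

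### 6.3 Binary classification

Take the setting of [1]: a uniform binary target $Y$, a finite symmetric experiment $D$, and Hamming loss. Let $s_d=2\mathbb P(Y=1\mid D=d)-1$, and let $r<1/2$ be the Bayes error. Predicting 1 with probability $k_d$ gives error $\frac12-\sum_dw_ds_dk_d$. Let $q_T$ be the least value of $\sum_dw_dk_d$ at error at most $\epsilon$. Put
$$
\epsilon_1=\tfrac12-s_{\max}\,\mathbb P(s_D=s_{\max}),
$$
the error obtained by writing exactly the observations of highest score.

**Corollary 9 (The two-state memory).** *For $r<\epsilon<1/2$, the task cost of [1] satisfies*
$$
C_{T,\Lambda}-\frac{q_T^2}{\mathsf B}=
\begin{cases}
\Theta\bigl(\exp[-\Lambda\tau(e^{q_T/\mathsf B}-1)]\bigr),&\epsilon>\epsilon_1,\\[2pt]
\Theta\bigl(\exp[-\Lambda\tau\tanh(q_T/2\mathsf B)]\bigr),&\epsilon\le\epsilon_1.
\end{cases}
$$

*Proof.* The two nonconstant decoders have the same cost by symmetry, so fix $g(x)=x$. Here $n=1$ and $W=q_T$.

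If $\epsilon>\epsilon_1$, an optimal rule writes a common fraction below one of the highest-score observations and nothing else. Thus $o\in\mathcal T_d$ for all $d$, and $\beta=\infty$.

If $\epsilon\le\epsilon_1$, every optimal rule writes those observations with probability one. Otherwise it would also write an observation of lower positive score, and an exchange would reduce its cost. Thus $\beta=1$. Apply Theorem 7 and $(e^F-1)/(e^F+1)=\tanh(F/2)$. ∎

The three-observation example of [1] has $\epsilon=0.2<\epsilon_1=0.248$, $q_T=0.34$ and $\tau=\mathsf B=1$. Its excess has exact order $e^{-\Lambda\tanh0.17}$.

### 6.4 A continuously varying power

The polynomial factor in Theorem 7 cannot be dropped in general.

**Proposition 10 (Writing through intermediate states).** *In the binary setting, let the memory be the path $0,1,\dots,n$, with reset at $0$ and decision 1 only at $n$. If $r<\epsilon\le\epsilon_1$, then $W=nq_T$ and*
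$$
C_{T,\Lambda}-\frac{W^2}{\mathsf B}=\Theta\Bigl(L^{(n-1)/(1+e^{-F})}\,e^{-\Lambda\tau\tanh(F/2)}\Bigr).
$$

*Proof.* The value of $W$ follows from (13). Put
$$
s_*=\frac{L-e^F(n-1)\ln L}{1+e^F},
$$
so that the claimed order is $e^{-s_*}$.

For the lower bound, take a highest-score sector $d$. It has $\mathcal T_d=\{n\}$. Let $m_i$ be the mass of $\{0,\dots,n-i\}$ in this sector, as a function of $u=e^{-F}(L-s)$. By (6), these functions satisfy the hypothesis of Lemma 3 with $k=1$, $h=n$ and $\zeta=e^FK_0\xi$. By (15), $m_1=O(X)$ at $u=0$. The mass of state $0$ in this sector is therefore $O(Xe^uu^{1-n})$. Together with (16), this gives
$$
w_d=O\bigl(X(e^s+e^uu^{1-n})\bigr).
$$
At $s=s_*$ we have $u=s_*+(n-1)\ln L=\Theta(L)$. Hence $w_d=O(Xe^{s_*})$.

For the upper bound, fix an optimal rule. In each sector, normalize the mass to be written to one; the mass that stays at reset only relaxes (3). Prescribe the fraction at or beyond state $i$ as
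$$
y_i=\frac1{1+L^{i-1}e^{-z}}\quad(1\le i\le n),\qquad y_0=1,\quad y_{n+1}=0,
$$
where $z(s)$ increases. Direct calculation gives
$$
p_i=y_i-y_{i+1}\ge(1-1/L)\,y_i(1-y_{i+1}),\qquad j_{i-1,i}=\dot z\,y_i(1-y_i).
$$
Thus (3) holds whenever
$$
\dot z\le(1-1/L)\min\{1,\ e^{-F}y_{i-1}/y_i\}\qquad(1\le i\le n).
$$
For $z\le-F$ and large $L$, we have $y_1\le e^{-F}$, and $y_i/y_{i-1}\le2/L\le e^{-F}$ for $i\ge2$. We may therefore take $\dot z=1-1/L$ while $z\le-F$, and $\dot z=e^{-F}(1-1/L)$ afterward.

Run $z$ from $\ln\mu$ to $\ln(1/\mu)+(n-1)\ln L$. The starting profile is planted by $n$ transfers with $\omega=1$ and total mass $O(\mu)$. The final profile has $1-y_n\le\mu$. The schedule lasts
$$
\frac{(1+e^F)\ln(1/\mu)+e^F(n-1)\ln L+(e^F-1)F}{1-1/L}.
$$
Choose $\ln(1/\mu)=s_*-K$ with a large constant $K$. This leaves enough time for the transfers and for Lemma 8, and the excess is $O(e^{-s_*})$. ∎

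## 7. Discussion

### 7.1 Where the two exponents come from

At force $F$, an arc delivers probability at most in proportion to the mass already at its head. A state with $\kappa$ incoming optimal arcs therefore grows at rate at most $\kappa$, and it needs a seed of order at least $e^{-\kappa L}$. If it must also feed a state that grows equally fast, it loses a little throughout the operation, and its seed must be larger by a factor of order $L$. One more well-supplied incoming arc removes that loss. The two thresholds in (4) record these two cases.

### 7.2 What the accuracy constraint adds

Emptying a state through $\beta$ arcs proceeds at rate at most $\beta e^{-F}$. From reset, draining cannot make real progress until the seeds have grown. An excess $\mu$ thus needs time about $\ln(1/\mu)$ for filling and $e^F\ln(1/\mu)/\beta$ for draining. Redundant states with the same decision can raise $\beta$ without changing $W$. By (16), no memory started from reset improves on the order $e^{-L}$.

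## 8. Limitations

The orders are asymptotic for a fixed graph, fixed endpoints or task, and a fixed budget. The upper and lower constants do not match, and they need not be uniform in the size of the graph.

As in [1], the rates are controlled independently and edges can be switched off. The cap applies to each transition; a cap on the total escape rate of a state is a different model. Only entropy produced during writing is counted.

For classification, we determine the power of $L$ only when $n=1$ and in Proposition 10. If $n\ge2$ and the optimal rule is not unique, Theorem 7 supplies only the upper bound. We do not determine the finite-cap correction under a mutual-information constraint.

## 9. Conclusion

For a strictly positive terminal law at finite transport distance, a large rate cap has a price exactly when the initial law has an empty state. That price is $\Theta(L^{h-1}e^{-\kappa L})$, with both integers determined by the optimal flows and the empty states. The inverse-cap estimate of [1] can therefore be improved exponentially, and the lower bounds show that only constant factors remain to be gained.
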